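\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\vertk}{\stackrel{{\cal D}}{\longrightarrow}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{A Gumbel limit law for the largest interpoint distance\\ after an optimal split of a sample in an ellipsoid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Split $n$ independent uniform random points in an ellipsoid of diameter $2$ into $j$ groups so that the largest distance within a group is as small as possible, and call this distance $M_{n,j}$. For the rotational ellipsoid with semi-axes $1,1,a$, where $0<a<1$, it is known that $n^{4/7}(2-M_{n,1})$ has a Weibull limit. We prove that $2-M_{n,2}$ is asymptotic in probability to $c_a\sqrt{\log n/n}$ and that, centred at one of its quantiles, it has Gumbel fluctuations of order $(n\log n)^{-1/2}$. The constant is given by a transport problem and satisfies $0.749<c_a(1-a^2)^{-1/4}<0.760$. A corresponding Gumbel law holds for $M_{n,k}$ in every fixed ellipsoid whose largest semi-axis has multiplicity $k\ge2$. The proof combines a degree argument with a variational problem for the smallest empty region that permits a split.
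\end{abstract}

\section{Introduction and statement of the main results}

Let $X_1,X_2,\ldots$ be independent random points, uniformly distributed in a convex body in $\R^d$, and for $j\ge1$ put
\[
M_{n,j}=\min_{I_1\cup\dots\cup I_j=\{1,\dots,n\}}\ \max_{1\le l\le j}\ \max_{i,i'\in I_l}\|X_i-X_{i'}\|.
\]
This is the optimal value in minimum-diameter clustering with $j$ clusters \cite{hd78}, and $M_{n,1}$ is the largest interpoint distance.

Limit laws for $M_{n,1}$ were found by Appel, Najim and Russo \cite{anr} for certain planar regions, by Mayer and Molchanov \cite{mm07} for the ball, and by Schrempp \cite{sc16} for ellipsoids with a unique major axis. Confirming a prediction of Jammalamadaka and Janson \cite{jj15}, Henze \cite{he26} showed that $n^{4/7}(2-M_{n,1})$ has a Weibull limit in the rotational ellipsoid
\begin{equation}\label{spheroid}
\{(x_1,x_2,x_3)\in\R^3: x_1^2+x_2^2+x_3^2/a^2\le1\},\qquad 0<a<1.
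\end{equation}
Henze and Jammalamadaka \cite{hj26} then obtained a Weibull law, with normalization $n^{4/(2d-k+3)}$, for
\begin{equation}\label{ellipsoid}
E=\{(p,p')\in\R^k\times\R^q:\|p\|^2+\|A^{-1}p'\|^2\le1\},\qquad k\ge2,\quad d=k+q,
\end{equation}
where $A=\operatorname{diag}(a_1,\dots,a_q)$ and $0<a_i<1$. We allow $q=0$, which gives the ball.

In these papers the set of diameter points enters through its dimension and size. Its topology raises a further question. A sample from an ellipsoid with a unique major axis can be cut into two groups whose diameters stay away from $2$. The body \eqref{spheroid} cannot be cut in this way, because one of any two closed sets covering its equator contains an antipodal pair \cite{bo33}. A finite sample, however, leaves gaps along the equator. \emph{By how much can its diameter be reduced by splitting it in two?}

Write $D_{n,j}=2-M_{n,j}$. For $n>k$ the law of $D_{n,k}$ is continuous, and we choose $e_n$ with $\PP(D_{n,k}\le e_n)=1/e$. Let $Z$ have the Gumbel distribution $\PP(Z\le t)=\exp(-e^{-t})$, and let $\vertk$ denote convergence in distribution.

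\begin{theorem}\label{thm-spheroid}
For uniform points in the ellipsoid \eqref{spheroid}, where $k=2$, we have
\[
e_n\sim c_a\sqrt{\frac{\log n}{n}}\qquad\text{and}\qquad
\frac{\sqrt{n\log n}}{2c_a}\,\bigl(2-M_{n,2}-e_n\bigr)\vertk Z .
\]
Here $c_a=\sqrt{\pi/(6J_a)}$, and $J_a$ is the infimum of $\int g\,{\rm d}s\,{\rm d}y$ over all Borel functions $g\ge0$ on $\{(s,y):y^2\le s\}$ that satisfy
\[
g(s,y)+g(s',y')\ge\sqrt{\bigl(4-2(s+s')+a^2(y-y')^2\bigr)^+}
\]
for all pairs of arguments. Moreover,
\[
0.749<\Bigl(\frac{2\pi}{5\sqrt5}\Bigr)^{1/2}\le\frac{c_a}{(1-a^2)^{1/4}}\le3^{-1/4}<0.760 .
\]
\end{theorem}

We deduce this from a result for all ellipsoids \eqref{ellipsoid}. Let $\kappa_d$ be the volume of the unit ball in $\R^d$.

\begin{theorem}\label{thm-general}
Let the points be uniformly distributed in a fixed ellipsoid \eqref{ellipsoid}.
\begin{enumerate}
\item[(a)] With the constant $v=v(E)\in(0,\infty)$ defined in \eqref{defv},
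\[
e_n\sim\Bigl(\frac{2(k-1)\kappa_d}{(d+1)v}\,\frac{\log n}{n}\Bigr)^{2/(d+1)}
\qquad\text{and}\qquad
\frac{(k-1)\log n}{2}\Bigl(\frac{D_{n,k}}{e_n}-1\Bigr)\vertk Z .
\]
For the unit disc, $e_n\sim\bigl(\sqrt3\,\pi\log n/(8n)\bigr)^{2/3}$.
\item[(b)] If $2\le j<k$, there are $0<c<C<\infty$ such that $\PP(c\le n^{2/(d+1)}D_{n,j}\le C)\to1$.
\item[(c)] If $j>k$, then $D_{n,j}$ is bounded below by a positive constant.
\end{enumerate}
\end{theorem}

Part (a) is the main assertion. Parts (b) and (c) show that $j=k$ is the only number of groups for which a logarithm appears.

The closest earlier work concerns the random Borsuk graph, in which nearly antipodal random points on the \emph{sphere} $\Sp^{k-1}$ are joined. Kahle and Martinez-Figueroa \cite{km20} located the threshold for $k$-colourability up to a constant factor. We use two of their ideas: the Borsuk--Ulam theorem rules out a colouring of a dense sample, and one large empty cap permits a colouring. For $k\ge3$, Acitores Montero, Irlbeck, M\"uller and Stehl\'ik \cite{aims} proved that this threshold is sharp along a set of sample sizes of density one. They also proved the spherical analogue of (b), with a different argument for the upper bound. Neither paper gives a limit law at the threshold for $k$ colours.

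A limit law requires a local condition that is both necessary and sufficient for a split. We find it by attaching a degree to local colourings and minimizing the volume of an empty region around which the degree can be odd. The minimizers are not explicit, but we show that they are bounded, and this is enough. Section~\ref{secproof} contains the proofs, and Section~\ref{secremarks} treats the limit $a\uparrow1$ and lists open problems.

\section{Proof of the main results}\label{secproof}

Throughout, $m=k-1$, $\beta=(d+1)/2$ and $a=\max_i a_i$, with $a=0$ if $q=0$. The letters $c,C$ denote positive constants that may change. Two points $X,X'\in E$ are \emph{joined} at level $\eps$ if
\[
W(X,X'):=2-\|X-X'\|<\eps .
\]
A set is \emph{$(j,\eps)$-colourable} if it can be coloured with $j$ colours so that joined points differ in colour. Thus $D_{n,j}\ge\eps$ if and only if $\{X_1,\dots,X_n\}$ is $(j,\eps)$-colourable.

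\subsection{Coordinates}

We use the coordinates of \cite{he26,hj26}, up to a shear. Let $\mathcal F=\R^q\times[0,\infty)$, and for $z=(y,h)\in\mathcal F$ put $s=s(z)=h+\|y\|^2$. The points of $E$ are
\[
X(u,z)=\bigl(\sqrt{1-s}\,u,\,Ay\bigr),\qquad u\in\Sp^m,\quad s\le1,
\]
and the uniform law has density $(1-s)^{(k-2)/2}/(2\kappa_d)$ with respect to ${\rm d}u\,{\rm d}z$. Put
\[
Q(z,z')=\frac{s+s'}2-\frac{\|A(y-y')\|^2}4,\qquad\text{so that}\qquad
\frac{1-a^2}{2}(s+s')\le Q\le\frac{s+s'}2 .
\]
We write $\dist$ for geodesic distance on $\Sp^m$. The next lemma is the expansion of \cite{he26,hj26} with a quantitative remainder.

\begin{lemma}[Distance deficit]\label{lem-deficit}
Let $\vartheta=\dist(u,-u')$, $\Gamma=\vartheta^2/4+Q(z,z')$ and $W=W(X(u,z),X(u',z'))$. Then $W\ge c\Gamma$ and $|W-\Gamma|\le C\Gamma^2$. In particular, joined points satisfy $\vartheta^2+s+s'\le C\eps$.
\end{lemma}

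\begin{proof}
With $\rho=\sqrt{1-s}$ and $\rho'=\sqrt{1-s'}$, direct calculation gives
\[
W-\frac{W^2}4=Q+\frac{(\rho-\rho')^2}4+\rho\rho'\sin^2\frac\vartheta2 .
\]
The left side lies between $W/2$ and $W$. The right side equals $\Gamma+O(\Gamma^2)$. It is at least $c\Gamma$, as one sees by treating $s+s'\le1/2$ and $s+s'>1/2$ separately.
\end{proof}

After rescaling, the neighbourhoods of two antipodal diameter points become
\[
\Xi=\R^m\times\mathcal F\times\{+1,-1\},
\]
a disjoint union of two half-spaces of $\R^d$. We denote its points by $\xi=(x,z,\sigma)$ and Lebesgue measure on it by $|\cdot|$. Distances in $\Xi$ refer to points of equal sign, and translations act on $x$. Two points are \emph{adjacent} if their signs differ and
\[
G(\xi,\xi'):=\|x-x'\|^2/4+Q(z,z')<1 .
\]

For an orthogonal $k\times k$ matrix $\mathsf O$, let $u_{\mathsf O}(x)=\mathsf O(x,1)/\|(x,1)\|$. An \emph{$\eps$-chart} is an injective map
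\[
\iota(x,y,h,\sigma)=X\bigl(\sigma u_{\mathsf O}(\sqrt\eps\,(x+x_0)),\,(\sqrt\eps\,y,\eps h)\bigr),\qquad\|x_0\|\le\eps^{-1/8},
\]
defined on $\{\eps s<1\}\subset\Xi$. Its \emph{centre} is $u_{\mathsf O}(\sqrt\eps\,x_0)$. Near $x$, the map $u_{\mathsf O}$ changes lengths by a factor $1+O(\|x\|^2)$. Hence, on any fixed bounded subset of $\Xi$ and uniformly over charts, the uniform law pulls back to the density
\begin{equation}\label{density}
\frac{\eps^\beta}{2\kappa_d}\bigl(1+O(\eps^{3/4})\bigr),
\end{equation}
and points of opposite sign satisfy $W(\iota\xi,\iota\xi')=\eps(G(\xi,\xi')+O(\eps^{3/4}))$. Put $\eps^\pm=\eps(1\pm\sqrt\eps)$. On a fixed bounded set and for small $\eps$, we obtain:
\begin{enumerate}
\item[(C$-$)] an $\eps^-$-chart maps adjacent points to points that are joined at level $\eps$;
\item[(C$+$)] points whose images under an $\eps^+$-chart are joined at level $\eps$ are adjacent.
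\end{enumerate}

\subsection{Local colourings}

A \emph{colouring} of $S\subset\Xi$ is a representation $S=S_1\cup\dots\cup S_k$ in which no $S_i$ contains two adjacent points. The classes $S_i$ may overlap. We call $\Xi\setminus S$ the \emph{hole} of $S$.

For $x\in\R^m$ and $\xi'=(x',z',\sigma')$, put $\omega(x,\xi')=(\frac12-\|x-x'\|^2-s(z'))^+$. A colouring defines a map $\Phi=(\phi_1,\dots,\phi_k):\R^m\to\R^k$ by
\[
\phi_i(x)=\sup_{\xi\in S_i,\ \sigma=+1}\omega(x,\xi)-\sup_{\xi\in S_i,\ \sigma=-1}\omega(x,\xi),\qquad\sup\varnothing=0 .
\]
These maps are uniformly bounded and uniformly Lipschitz. If $\omega(x,\xi)$ and $\omega(x,\xi')$ are positive, then $G(\xi,\xi')<1/2$. So at most one of the two suprema is positive.

Call $x$ \emph{good} if $\max_i\phi_i(x)\ge1/4$ and $\min_i\phi_i(x)\le-1/4$, and \emph{bad} otherwise. If $x$ is bad, the hole contains one of the two sets $\{\omega(x,\cdot)>1/4,\ \sigma=\pm1\}$. These sets have a fixed volume $v_0>0$, and they are disjoint for points $x$ at distance at least $1$. Therefore
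\begin{equation}\label{badcount}
\text{any set of bad points at mutual distances $\ge1$ has at most $|\Xi\setminus S|/v_0$ elements.}
\end{equation}

Identify $\R^m$ with $\{\phi\in\R^k:\sum_i\phi_i=0\}$, and let $\Pi$ be the orthogonal projection onto this hyperplane. It is a deformation retraction of
\[
T=\{\phi\in\R^k:\max_i\phi_i>0>\min_i\phi_i\}
\]
onto $\R^m\setminus\{0\}$. In particular, all zeros of $\Pi\Phi$ are bad. If the hole has finite volume, the bad points form a bounded set by \eqref{badcount}. The Brouwer degree at $0$ of $\Pi\Phi$ on $B_r=\{\|x\|<r\}$ is then the same for all large $r$, and we call it the \emph{degree} of the colouring.

A Borel set $S$ is \emph{admissible} if its hole has finite volume and it has a colouring of odd degree. A Borel subset of an admissible set is admissible as long as its hole has finite volume. Indeed, restricting the colouring moves each $\phi_i$ towards $0$, so for large $\|x\|$ the segment between the old and the new value of $\Phi$ lies in $T$. Define
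\begin{equation}\label{defv}
v=\inf\{|\Xi\setminus S|:S\text{ is admissible}\}.
\end{equation}
A closed admissible set whose hole has volume $v$ is called \emph{minimal}.

We shall repeatedly take limits. Every sequence of colourings $(S_1^\nu,\dots,S_k^\nu)$ of sets $S^\nu$ has a subsequence along which each class converges, in the Painlev\'e--Kuratowski sense, to a closed and possibly empty set $S_i$; see \cite[Chapter~4]{rw}. Since adjacency is an open condition, the $S_i$ form a colouring of their union $S$. Along the subsequence:
\begin{itemize}
\item each compact subset of $\Xi\setminus S$ is eventually disjoint from $S^\nu$;
\item the distance to $S^\nu$ tends to $0$ uniformly on compact subsets of $S$;
\item $\Phi^\nu\to\Phi$ locally uniformly.
\end{itemize}

\begin{lemma}[Existence]\label{lem-exist}
We have $0<v<\infty$, and a minimal set exists.
\end{lemma}

\begin{proof}
Odd degree forces a bad point, so $v\ge v_0$. With $x$ written as a vector in $\R^k$ with sum zero, let $S_i=\{\sigma x_i\ge1\}\cup\{s\ge2/(1-a^2)\}$. This is a colouring of a set with bounded hole. If $\phi_i(x)\ne0$, then $x_i\phi_i(x)>0$. Hence $\langle\Pi\Phi(x),x\rangle>0$ for large $\|x\|$, the degree is $1$, and $v<\infty$.

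Take a minimizing sequence of admissible sets with colourings of odd degree. By \eqref{badcount}, the bad points of each are covered by a bounded number of unit balls. Pass to a subsequence along which the distance between any two centres either stays bounded or tends to infinity. The bad points then lie in a fixed number of open balls of a fixed radius $r$ whose mutual distances tend to infinity. By additivity, the degree on one of these balls is odd. Translate this ball to $B_r$ and take a limit. In the limit the hole has volume at most $v$, all points outside $B_r$ are good, and the degree on $B_r$ is odd.
\end{proof}

\subsection{Minimal holes are bounded}

For $t>0$ put
\[
t\circ\xi=(tx,ty,t^2h,\sigma),\qquad
\psi(\xi)=\frac{\|x\|^2}4+\frac s2-\frac{\|Ay\|^2}4,\qquad V_R=\{\psi\le R\}.
\]
The sets $V_R$ are compact, $\psi(t\circ\xi)=t^2\psi(\xi)$, and this dilation multiplies volumes by $t^{2\beta}$. With $\psi=\psi(\xi)$ and $\psi'=\psi(\xi')$ we have $G=\psi+\psi'-\frac12\langle x,x'\rangle+\frac12\langle Ay,Ay'\rangle$. This gives the identity
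\begin{equation}\label{identity}
G(t\circ\xi,t'\circ\xi')=tt'\,G(\xi,\xi')+(t-t')(t\psi-t'\psi').
\end{equation}
If $t$ is a nonincreasing function of $\psi$ and $t\psi$ is nondecreasing, the last term is at most $0$.

Fix $C_0\ge1$ with the following property: if $G(\xi,\xi')\le1$ and each point is moved by at most $\delta\le1$, then $G$ increases by at most $C_0\delta$. Such a constant exists because $G\le1$ bounds $x-x'$, $z$ and $z'$.

\begin{lemma}[Extension]\label{lem-extend}
Let $R\ge1$ and $\theta=1/(2R)$. Suppose that $S$ is coloured and that every point of $\{\psi=(1-\theta)^2R\}$ lies within $1/(4C_0R)$ of a point of $S$. Then the colouring of $S\cap V_R$ extends to $S\cup(\Xi\setminus V_R)$.
\end{lemma}

\begin{proof}
Put $t=1$ on $V_R$ and $t=(1-\theta)\sqrt{R/\psi}$ elsewhere. Give each $\xi\notin V_R$ a colour of a point of $S$ within $1/(4C_0R)$ of $t\circ\xi$.

Let $\xi\notin V_R$ be adjacent to $\xi'$. If $\xi'\notin V_R$, then \eqref{identity} gives $G(t\circ\xi,t'\circ\xi')<1-\theta$. If $\xi'\in V_R$, then $t\psi-\psi'\ge-\theta R=-1/2$, and so
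\[
G(t\circ\xi,\xi')<t+\frac{1-t}2\le1-\frac1{4R}.
\]
In both cases the points of $S$ that supply the colours of $\xi$ and $\xi'$ are adjacent, so the colours differ.
\end{proof}

The following lemma is the geometric core of the paper. Its proof is an iteration of De Giorgi type.

\begin{lemma}[Boundedness]\label{lem-bounded}
Every minimal set has a bounded hole.
\end{lemma}

\begin{proof}
Let $S$ be minimal, with a colouring of odd degree, and put $\mu(R)=|\{\psi>R\}\setminus S|$. Then $\mu(R)\to0$. The hole is open, so it suffices to derive a contradiction from the assumption that $\mu(R)>0$ for all $R$.

We first record a comparison principle. Choose $r$ with $|\{\|x\|\ge r-1\}\setminus S|<v_0/2$, and consider only $R$ with $V_R\supset\{\|x\|\le r+1,\ s\le1\}$. Suppose that a coloured Borel set $S'$ agrees with $S$ on $V_R$, colours included, and that $|\{\psi>R\}\setminus S'|<v_0/2$. Then all points outside $B_r$ are good for both sets, and the two maps $\Phi$ agree on $\overline{B_r}$. Hence $S'$ is admissible, and $|\Xi\setminus S'|\ge v$.

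For large $R$, the unit ball about a point with $\psi\ge2R$ lies in $\{\psi>R\}$. Comparing volumes, we find $C_1$ such that
\begin{equation}\label{dense}
\text{every point with $\psi\ge2R$ lies within $C_1\mu(R)^{1/d}$ of $S$.}
\end{equation}
Let $R$ be so large that $\theta:=C_0C_1\mu(R)^{1/d}\le1/4$, and define
\[
t=\min\{1,(R/\psi)^\theta\},\qquad f(\xi)=t\circ\xi,\qquad S'=f^{-1}(S)\cup\{\psi>4R\}.
\]
Give $\xi\in S'$ the colours of a point of $S$ nearest to $f(\xi)$. By \eqref{identity}, $G(f(\xi),f(\xi'))\le tt'G(\xi,\xi')$. Thus adjacent points of $f^{-1}(S)$ have different colours. If $\psi(\xi)>4R$, then $t\le4^{-\theta}\le1-\theta$ and $\psi(f(\xi))=R(\psi/R)^{1-2\theta}\ge2R$. For an adjacent pair containing such a point, $f$ reduces $G$ to less than $1-\theta$. By \eqref{dense}, passing to nearest points of $S$ adds at most $\theta$. So we have a colouring of $S'$.

The map $f$ is the identity on $V_R$ and maps $V_{4R}\setminus V_R$ injectively into itself. Its Jacobian there is $(1-2\theta)t^{2\beta}\ge1/(1+C\theta)$. The comparison principle gives
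\[
v\le|\Xi\setminus S'|\le v-\mu(R)+(1+C\theta)\bigl(\mu(R)-\mu(4R)\bigr),
\]
and therefore
\[
\mu(4R)\le C\mu(R)^{1+1/d}\qquad\text{for all large }R.
\]
Hence $\mu(4R)/\mu(R)\to0$, and $\mu$ decays faster than any power of $R$. By \eqref{dense}, points with $\psi\ge R/2$ are then within $o(1/R)$ of $S$. For large $R$, Lemma~\ref{lem-extend} and the comparison principle show that $S\cup(\Xi\setminus V_R)$ is admissible. Its hole has volume $v-\mu(R)<v$, a contradiction.
\end{proof}

\subsection{The gap probability}

A locally finite set $\eta\subset\Xi$ has an \emph{$R$-gap} at $x\in\R^m$ if $(\eta-x)\cup(\Xi\setminus V_R)$ is admissible. This depends only on $\eta\cap(V_R+x)$, and it remains true if points are deleted or $R$ is increased. For sets containing $\Xi\setminus V_R$, the degree can be computed on the fixed ball of radius $2\sqrt R+1$. Limits of such admissible sets are therefore admissible. In particular, the $N$-tuples in $V_R$ that have an $R$-gap at $0$ form a closed set, so the events below are measurable.

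Let $p_L(\lambda)$ be the probability that a Poisson process of intensity $\lambda$ on $\Xi$ has an $R$-gap at some point of $\{1,\dots,L\}^m$.

\begin{lemma}[Gap probability]\label{lem-gap}
Suppose that $V_R$ contains the hole of a minimal set. Then, for each fixed $L$,
\[
\frac{\rm d}{{\rm d}\lambda}\log p_L(\lambda)\to-v\qquad\text{as }\lambda\to\infty .
\]
\end{lemma}

\begin{proof}
If a suitable translate of the minimal hole is empty, there is a gap. So $p_L(\lambda)\ge e^{-v\lambda}$.

Let $\delta>0$. If $V_R$ is partitioned into finitely many cells of sufficiently small diameter, then for every $\eta$ with an $R$-gap at $0$ the empty cells have total volume at least $v-\delta$. Otherwise, take a limit of counterexamples as the mesh tends to $0$. The limit is admissible, and each compact subset of its hole is eventually covered by empty cells. Its hole thus has volume at most $v-\delta$, which is impossible. A union bound now gives $p_L(\lambda)=O(e^{-(v-\delta)\lambda})$. Hence $\log p_L(\lambda)\sim-v\lambda$.

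To differentiate this relation we argue as in the monotone density theorem. The event depends on a window of finite volume $w$, and $e^{w\lambda}p_L(\lambda)$ is a power series with nonnegative coefficients. Its logarithm $Y(\lambda)$ is therefore a convex function of $\log\lambda$. For $\alpha>1$,
\[
\frac{Y(\lambda)-Y(\lambda/\alpha)}{\lambda\log\alpha}\le Y'(\lambda)\le\frac{Y(\alpha\lambda)-Y(\lambda)}{\lambda\log\alpha}.
\]
Since $Y(\lambda)=(w-v)\lambda+o(\lambda)$, letting $\lambda\to\infty$ and then $\alpha\downarrow1$ yields $Y'(\lambda)\to w-v$.
\end{proof}

\subsection{Localization}\label{secloc}

We now show that one gap makes a sample colourable, and that a colourable sample without exceptionally large empty regions has a gap.

\begin{lemma}[A gap is sufficient]\label{lem-suff}
Fix $R$. For all sufficiently small $\eps$ the following holds. If $\mathcal X\subset E$ is finite and $\iota^{-1}(\mathcal X)$ has an $R$-gap at $0$ for some $\eps^+$-chart $\iota$, then $\mathcal X$ is $(k,\eps)$-colourable.
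\end{lemma}

\begin{proof}
By Lemma~\ref{lem-deficit}, there is $s_1$ such that points $X(u,z)$ with $s(z)>s_1\eps$ are joined to no point. We disregard them in the final colouring.

Take a colouring of odd degree of $S=\iota^{-1}(\mathcal X)\cup(\Xi\setminus V_R)$, and put $r=2\sqrt R+1$. The map $w\mapsto\Phi(rw)$ sends $\Sp^{m-1}$ into $T$, and its composition with $\Pi$ has odd degree. By the Arzel\`a--Ascoli theorem, it is within $1/8$, in every coordinate, of a member $\Theta$ of a finite family of such maps that depends only on $R$.

The map $f(\xi)=\min\{1,r/(2\sqrt\psi)\}\circ\xi$ sends $S$ into $S$ and, by \eqref{identity}, preserves adjacency. Recolour each $\xi\in S$ with a colour of $f(\xi)$. Write $\hat x=x/\|x\|$. As $\|x\|\to\infty$ with $s\le s_1$, the distance from $f(\xi)$ to $(r\hat x,0,\sigma)$ tends to $0$. So there is $r_1=r_1(R)$ such that a point with $\|x\|\ge r_1$, $s\le s_1$ and new colour $i$ satisfies
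\begin{equation}\label{farfield}
\sigma\phi_i(r\hat x)\ge1/4,\qquad\text{and hence}\qquad\sigma\Theta_i(\hat x)\ge1/8 .
\end{equation}

The map $\Theta$ is homotopic within $T$ to an odd map. For $m=1$ this holds because $\Theta(1)$ and $\Theta(-1)$ lie in different components of $T$. For $m\ge2$ it follows from Hopf's theorem that self-maps of a sphere of equal degree are homotopic \cite[\S7]{mi}: for odd $l$, the map $(\rho e^{{\rm i}\alpha},x'')\mapsto(\rho e^{{\rm i}l\alpha},x'')$ is odd and has degree $l$. Thus there is a continuous $\Psi:[0,\pi]\times\Sp^{m-1}\to T$ with
\[
\Psi(\vartheta,w)=\Theta(w)\quad(\vartheta\le\pi/4),\qquad\Psi(\pi-\vartheta,-w)=-\Psi(\vartheta,w).
\]
Fix one $\Psi$ for each of the finitely many $\Theta$. Then $\max_i\Psi_i\ge c_1$ for some $c_1=c_1(R)>0$.

Let $u_0$ be the centre of $\iota$. Regard $(\vartheta,w)$ as polar coordinates about $u_0$, so that $\Psi$ becomes an odd map on $\Sp^m\setminus\{\pm u_0\}$. Orient them so that the chart position $x$ has direction $w=\hat x+o(1)$ as $\eps\to0$. Let $r_2$ be a large constant. Call $X(u,z)\in\mathcal X$ \emph{inner} if $\dist(u,\{\pm u_0\})\le r_2\sqrt\eps$, and \emph{outer} otherwise. An inner point receives the new colour of its preimage under $\iota$. An outer point receives a colour $i$ with $\Psi_i(u)\ge c_1$.

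Joined inner points have different colours by (C$+$). Now let an outer point $X(u,z)$ of colour $i$ be joined to $X(u',z')$. Then $\dist(u,-u')\le C\sqrt\eps$, so the polar coordinates of $u$ and $-u'$ differ by $O(1/r_2+\sqrt\eps)$. For $r_2$ large and $\eps$ small, uniform continuity gives $\Psi_i(u')<0$. On the other hand, the colour $i'$ of $X(u',z')$ satisfies $\Psi_{i'}(u')>0$. For an outer point this is the definition. For an inner point it follows from \eqref{farfield}, since the preimage has $\|x'\|\ge r_1$ if $r_2$ is large. Hence $i'\ne i$.
\end{proof}

For the converse we need a global version of $\Phi$. Put
\[
\tilde\omega(u,X(u',z'))=\Bigl(\frac12-\frac{\dist(u,u')^2+s(z')}{\eps}\Bigr)^+ .
\]
Given a $(j,\eps)$-colouring of a finite set with classes $\mathcal X_i$, define $\tilde\Phi:\Sp^m\to\R^j$ by
\[
\tilde\phi_i(u)=\max_{X\in\mathcal X_i}\tilde\omega(u,X)-\max_{X\in\mathcal X_i}\tilde\omega(-u,X).
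\]
This map is continuous and odd.

We also use the Borsuk--Ulam theorem in its parity form: a generic odd map $\Sp^m\to\R^m$ has an odd number of antipodal pairs of zeros (compare \cite[Section~2.2]{ma}). By approximation, this has the following consequence. Suppose that the zero set of a continuous odd map is a disjoint union of closed sets $\pm\mathcal Z_1,\dots,\pm\mathcal Z_l$. Then the local degree around one of these sets is odd.

\begin{lemma}[A gap is necessary]\label{lem-nec}
Let $U_1,U_2,\dots$ enumerate the finite unions of closed dyadic cubes in $\Xi$ whose total volume exceeds $v$. There are $R_0$, $l_0$ and $\eps_0>0$ with the following property. Let $\eps<\eps_0$, and let $\mathcal X\subset E$ be a finite $(k,\eps)$-colourable set such that
\begin{equation}\label{regular}
\iota^{-1}(\mathcal X)\cap U_l\ne\varnothing\quad\text{for all $l\le l_0$ and all $\eps^-$-charts $\iota$.}
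\end{equation}
Then there is $u\in\Sp^m$ such that $\iota^{-1}(\mathcal X)$ has an $R_0$-gap at $0$ for every $\eps^-$-chart $\iota$ whose centre is within $\sqrt{m\eps}$ of $u$ or $-u$.
\end{lemma}

\begin{proof}
Otherwise there are counterexamples $(\eps_\nu,\mathcal X^\nu)$ with $R_0=l_0=\nu$ and $\eps_\nu\to0$. Fix colourings of them, with maps $\tilde\Phi^\nu$. In this proof, distances on $\Sp^m$ are measured in units of $\sqrt{\eps_\nu}$.

Take any sequence of $\eps_\nu^-$-charts. Along a subsequence, the preimages of the colour classes converge, and by (C$-$) the limits form a colouring of a closed set $S$. Read in these charts, $\tilde\Phi^\nu$ converges locally uniformly to the map $\Phi$ of this colouring. Moreover,
\begin{equation}\label{limitvolume}
|\Xi\setminus S|\le v,
\end{equation}
since otherwise the open hole would contain some $U_l$, contrary to \eqref{regular}.

\emph{Step 1: an isolated group of zeros of odd degree.} Let $N=\lfloor v/v_0\rfloor$. For fixed $r$ and large $\nu$, no ball of radius $r$ contains $N+1$ zeros of $\Pi\tilde\Phi^\nu$ at mutual distances at least $1$. Indeed, a limit in charts centred at such balls would violate \eqref{badcount} or \eqref{limitvolume}. The same then holds for $r=N(\ell_\nu+1)$, where $\ell_\nu\to\infty$ sufficiently slowly. We may assume that $\ell_\nu\sqrt{\eps_\nu}\to0$.

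Link two zeros if their distance is at most $\ell_\nu$. Each connected class lies within $N(\ell_\nu+1)$ of any of its points. Otherwise it would contain, for $i=1,\dots,N$, a zero whose distance from that point is in $[i(\ell_\nu+1)-\ell_\nu,\,i(\ell_\nu+1)]$, giving $N+1$ separated zeros. So each class is covered by $N$ unit balls, and the classes occur in pairs of distinct antipodal sets. By the parity statement, one class has odd local degree.

Along a subsequence, this class splits into groups of bounded diameter whose mutual distances tend to infinity. One group has odd local degree, and its distance from all other zeros tends to infinity. Let $u_\nu$ be one of its points. The antipodal group has the same properties.

\emph{Step 2: the gap.} By assumption there is a chart $\iota_\nu$, centred within $\sqrt m$ of $u_\nu$ or $-u_\nu$, such that $\eta_\nu=\iota_\nu^{-1}(\mathcal X^\nu)$ has no $\nu$-gap at $0$. Take a limit $S$ in these charts. For a large fixed $r$, all points outside $B_r$ are good for $S$. The degree of $\Pi\Phi$ on $B_r$ then equals that of $\Pi\tilde\Phi^\nu$ for large $\nu$, which is odd by Step~1. So $S$ is admissible, and it is minimal by \eqref{limitvolume}. By Lemma~\ref{lem-bounded} its hole is bounded.

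Enlarge $r$ so that $S\supset\{\|x\|\ge r\}$. Choose $R\ge1$ with $S\supset\{\psi\ge R/4\}$ and $V_R\supset\{\|x\|\le r+1,\ s\le1\}$. For large $\nu$, the part of $\eta_\nu$ within distance $1$ of $V_R$ is coloured, by (C$-$), and it satisfies the hypothesis of Lemma~\ref{lem-extend}. Hence the colouring of $\eta_\nu\cap V_R$ extends to $\eta_\nu\cup(\Xi\setminus V_R)$.

For large $\nu$, every $x\notin B_r$ is good for this extension, since the points $(x,0,\pm1)$ either lie outside $V_R$ or are uniformly close to $\eta_\nu$. On $\overline{B_r}$ the map of the extension converges uniformly to $\Phi$. Its degree is therefore odd. So $\eta_\nu$ has an $R$-gap at $0$, which is a contradiction once $\nu\ge R$.
\end{proof}

\subsection{Poisson approximation}

By Lemmas~\ref{lem-exist} and~\ref{lem-bounded}, we can fix $R\ge R_0$ such that $V_R$ contains the hole of a minimal set. For a sequence $(\eps_n)$ put
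\[
\lambda_n=\frac{n\eps_n^\beta}{2\kappa_d},\qquad b_n=\frac m{2\beta}\log n,\qquad
\Lambda_{n,L}=\frac{k\kappa_k}{2L^m\eps_n^{m/2}}\,p_L(\lambda_n),\qquad
\gamma_L=\Bigl(1+\frac{4\sqrt R}L\Bigr)^{-m}.
\]
Here $k\kappa_k/2$ is the volume of the projective space $\Sp^m/\pm$.

\begin{theorem}[Probability that no split exists]\label{thm-poisson}
There is $\delta_0\in(0,1)$ such that, if $|v\lambda_n/b_n-1|\le\delta_0$ for large $n$, then for each fixed $L$
\[
\exp(-\Lambda_{n,L})-o(1)\le\PP(D_{n,k}<\eps_n)\le\exp(-\gamma_L\Lambda_{n,L})+o(1).
\]
\end{theorem}

\begin{proof}
Write $\eps=\eps_n$, and note that $\eps^{-m/2}=\exp\{(1+o(1))b_n\}$. With probability tending to one, the sample can be placed between Poisson samples of mean sizes $n-n^{2/3}$ and $n+n^{2/3}$. Colourability passes to subsets. So it suffices to prove both bounds for the probability that either of these Poisson samples, say $\mathcal P$, is not $(k,\eps)$-colourable.

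By \eqref{density}, the preimage of $\mathcal P$ in an $\eps^\pm$-chart has intensity
\[
\lambda_n\bigl(1+O(\sqrt\eps+n^{-1/3})\bigr)=\lambda_n+o(1)
\]
on bounded sets. Call a chart with $x_0=0$ \emph{successful} if this preimage has an $R$-gap at a point of $\{1,\dots,L\}^m$. By monotonicity and Lemma~\ref{lem-gap}, each chart is successful with probability $(1+o(1))p_L(\lambda_n)$, which tends to $0$. For small $\eps$, shifting such a chart by a point of $\{1,\dots,L\}^m$ gives another chart, so Lemmas~\ref{lem-suff} and~\ref{lem-nec} apply at these points.

Small cubes can pack, and can cover, the projective space with density tending to $1$. (Cut it into nearly flat pieces and use a grid in each.) Success depends only on points whose coordinate $x$ lies in a cube of side $L+4\sqrt R$. Hence there are $(1+o(1))\gamma_Lk\kappa_k/(2L^m\eps^{m/2})$ charts at scale $\eps^+$ with disjoint windows. Their successes are independent, and by Lemma~\ref{lem-suff} one success makes $\mathcal P$ colourable. This proves the upper bound.

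For the lower bound, choose $(1+o(1))k\kappa_k/(2L^m\eps^{m/2})$ charts at scale $\eps^-$ such that the sets $\pm u_{\mathsf O}(\sqrt{\eps^-}\,[0,L]^m)$ cover $\Sp^m$. If $\mathcal P$ is colourable and satisfies \eqref{regular}, then one of them is successful by Lemma~\ref{lem-nec}. Failure of a chart is an increasing event, and increasing events of a Poisson process are positively correlated \cite[Theorem~20.4]{lp}. So all charts fail with probability at least $\exp(-\Lambda_{n,L})-o(1)$.

It remains to check \eqref{regular}. For $l\le l_0$ choose a compact set $U_l'$ in the interior of $U_l$ such that $|U_l'|>v'$, for some $v'>v$. Fine nets of centres and orientations provide $O(\eps^{-m/2})$ charts with the following property: for every chart $\iota$, one of them, say $\iota'$, satisfies $\iota'(U_l')\subset\iota(U_l)$ for all $l\le l_0$. Hence \eqref{regular} fails with probability $O(\eps^{-m/2}e^{-v'\lambda_n})$. This tends to $0$ if $(1-\delta_0)v'>v$.
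\end{proof}

\subsection{Completion of the proof of Theorem~\ref{thm-general}}

(a) By Lemma~\ref{lem-gap}, $\log\Lambda_{n,L}=b_n-v\lambda_n+o(\log n)$. Let $0<\delta\le\delta_0$. Theorem~\ref{thm-poisson} shows that $\PP(D_{n,k}<\eps_n)$ tends to $0$ if $v\lambda_n=(1-\delta)b_n$, and to $1$ if $v\lambda_n=(1+\delta)b_n$. Therefore
\[
\frac{v\,n\,e_n^\beta}{2\kappa_d}\sim b_n,
\]
which is the stated formula for $e_n$.

For $\eps_n=e_n$ the probability in Theorem~\ref{thm-poisson} equals $1/e$, so
\[
1-o(1)\le\Lambda_{n,L}\le1/\gamma_L+o(1).
\]
Now fix $t\in\R$ and replace $e_n$ by $\eps_n=e_n(1+2t/(m\log n))$. This adds $t+o(1)$ to $v\lambda_n$. By Lemma~\ref{lem-gap}, it multiplies $\Lambda_{n,L}$ by $e^{-t}+o(1)$. Consequently all limit points of
\[
\PP\Bigl\{\frac{m\log n}2\Bigl(\frac{D_{n,k}}{e_n}-1\Bigr)<t\Bigr\}
\]
lie between $\exp(-e^{-t}/\gamma_L)$ and $\exp(-\gamma_Le^{-t})$. Since $R$ does not depend on $L$, we have $\gamma_L\to1$ as $L\to\infty$, and the Gumbel law follows. The constant for the disc is computed in Section~\ref{sectwo}.

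\smallskip
(b) We have $D_{n,2}\le D_{n,j}\le D_{n,k-1}$. Let $n\eps^\beta=K$ be constant.

The directions of the points on an odd cycle of joined points, taken with alternating signs, lead from some $u$ to $-u$ in steps of size $O(\sqrt\eps)$. Such a cycle therefore contains a path with $l=\lfloor c/\sqrt\eps\rfloor$ edges. By Lemma~\ref{lem-deficit}, the expected number of these paths is at most $n(CK)^l$, which tends to $0$ for small $K$. In that case $\PP(D_{n,2}\ge\eps)\to1$.

Next let $K$ be large, and take a maximal $\sqrt\eps/4$-separated set in $\Sp^m/\pm$. Call an element $\pm w$ \emph{vacant} if at least one of the two sets
\[
\{X(u,z):\dist(u,\pm w)<\sqrt\eps/8,\ s(z)<\eps/4\}
\]
contains no sample point. Any $l$ given elements are all vacant with probability at most $(2e^{-cK})^l$. Link elements at distance at most $\sqrt\eps$. This graph has bounded degree and $O(n)$ vertices. Counting paths of length $\lceil\log n\rceil$, we see that with probability tending to one all vacant clusters have diameter $O(\sqrt\eps\log n)=o(1)$.

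Suppose that, on this event, the sample is $(k-1,\eps)$-colourable. Projecting $\tilde\Phi$ orthogonally to $(1,\dots,1)$ gives an odd map $H:\Sp^m\to\R^{m-1}$. If $u$ is within $\sqrt\eps/4$ of an element that is not vacant, there are sample points with $\tilde\omega(u,X)>0$ and $\tilde\omega(-u,X')>0$. Any two such points are joined, so $\tilde\Phi(u)$ has coordinates of both signs and $H(u)\ne0$.

The zeros of $H$ are thus covered by the closed $\sqrt\eps/4$-neighbourhoods of the vacant clusters. These neighbourhoods are disjoint and small, so the zero set is a disjoint union of closed sets $\mathcal Z$ and $-\mathcal Z$. It is nonempty by the Borsuk--Ulam theorem. But then $u\mapsto(H(u),\dist(u,\mathcal Z)-\dist(u,-\mathcal Z))$ is an odd map $\Sp^m\to\R^m$ without zeros, contrary to the same theorem. Hence $\PP(D_{n,k-1}<\eps)\to1$.

\smallskip
(c) The radial projections of the facets of a regular simplex cover $\Sp^m$ by $k+1$ closed sets without antipodal pairs. Group the points $X(u,z)$ accordingly and apply Lemma~\ref{lem-deficit}. \qed

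\subsection{Completion of the proof of Theorem~\ref{thm-spheroid}}\label{sectwo}

For $k=2$, problem \eqref{defv} reduces to a transport problem in Kantorovich's dual form. Put $\ell(z,z')=2\sqrt{(1-Q(z,z'))^+}$. Points of opposite sign are adjacent if and only if $|x-x'|<\ell(z,z')$.

\begin{lemma}[Two groups]\label{lem-transport}
If $k=2$, then $v=4J$, where $J$ is the infimum of $\int_{\mathcal F}g$ over Borel functions $g\ge0$ with $g(z)+g(z')\ge\ell(z,z')$ for all $z,z'$.
\end{lemma}

\begin{proof}
For such an integrable $g$, the sets $\{\sigma x\ge g(z)\}$ and $\{\sigma x\le-g(z)\}$ form a colouring of degree $\pm1$, and the hole has volume $4\int g$. So $v\le4J$.

Conversely, take a minimal set $S$ with a colouring of odd degree, and let its hole lie in $\{|x|<r\}$. Since $G$ is convex, the adjacent pairs $(\xi,\xi')$ with $\sigma=+1$ and $x,x'>r$ form a convex set. On this set the colour of $\xi$ is unique and locally constant, because all points near $\xi$ are adjacent to $\xi'$. So it is constant. The same holds for $x,x'<-r$, and the two colours differ because the degree is odd.

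Let $0<\tau<\ell(z,z')$ and $x\in\R$. The points $(x+2i\tau,z,+1)$ and $(x+(2i+1)\tau,z',-1)$, $i\in\mathbb Z$, form a path. If it lay in $S$, all its points of sign $+1$ would have the same colour. Hence it meets the hole. Let $w^\pm(z)$ be the measure of $\{x:(x,z,\pm1)\notin S\}$. Integration over $x\in[0,2\tau)$ gives $w^+(z)+w^-(z')\ge2\tau$. Adding the same inequality with $z$ and $z'$ interchanged, we see that $g=(w^++w^-)/4$ satisfies the constraint. Since $4\int g=v$, the lemma follows.
\end{proof}

For the ellipsoid \eqref{spheroid} we have $J=J_a$, $d=3$ and $\kappa_3=4\pi/3$. Theorem~\ref{thm-general}(a) thus gives $e_n^2\sim\pi\log n/(6J_an)$ and the limit law.

To bound $J_a$, rescale $y$ by the factor $\sqrt{1-a^2}$ and then put $\varrho=1-h-y^2$. We find that $J_a^*:=\sqrt{1-a^2}\,J_a$ is the infimum of $\int g$ over nonnegative functions on $\{(y,\varrho):\varrho\le1-y^2\}$ with
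\begin{equation}\label{rescaled}
g(y,\varrho)+g(y',\varrho')\ge\sqrt{\Bigl(2(\varrho+\varrho')-\frac{a^2}{1-a^2}(y+y')^2\Bigr)^+}.
\end{equation}
Write $b=1-y^2$. The map $(y,\varrho)\mapsto(-y,2b/3-\varrho)$ preserves the set $\{|y|<1,\ -b/3\le\varrho\le b\}$ and Lebesgue measure on it. For a point and its image, the right side of \eqref{rescaled} equals $\sqrt{4b/3}$. Hence
\[
2J_a^*\ge\int_{-1}^1(4b/3)^{3/2}\,{\rm d}y=\frac\pi{\sqrt3}.
\]
On the other hand, $g_\alpha=(\alpha^2+\varrho)^+/(2\alpha)$ satisfies \eqref{rescaled} for every $\alpha>0$, by the inequality of arithmetic and geometric means. The choice $\alpha=1/2$ gives
\[
J_a^*\le\frac12\int\Bigl(\bigl(\tfrac54-y^2\bigr)^+\Bigr)^2{\rm d}y=\frac{5\sqrt5}{12}.
\]
These are the bounds on $c_a$ in Theorem~\ref{thm-spheroid}.

For the disc the variable $y$ is absent and $b=1$. The same pairing gives $J\ge4/(3\sqrt3)$, and $g_\alpha$ with $\alpha=1/\sqrt3$ attains this value. So $v=16/(3\sqrt3)$, which yields the constant in Theorem~\ref{thm-general}(a). \qed

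\section{Remarks and open problems}\label{secremarks}

\subsection{The limiting case $a=1$}

By \eqref{rescaled}, $J_a^*$ is nonincreasing in $a$. Its limit as $a\uparrow1$ is the lower bound $\pi/(2\sqrt3)$. To see this, let $g=g_\alpha$ with $\alpha=\sqrt{b/3}$ where $b>0$, and let $g=0$ elsewhere. This function is continuous, has integral $\pi/(2\sqrt3)$, and satisfies \eqref{rescaled} whenever $y'=-y$. The constraint is void unless both points lie in the compact set $\mathcal K=\{-1\le\varrho\le1-y^2\}$ and $|y+y'|\le2\sqrt{1-a^2}/a$. By compactness, for each $\delta>0$ the function $g+\delta\mathbf 1_{\mathcal K}$ is feasible once $a$ is close to $1$. Thus
\[
c_a\sim\Bigl(\frac{1-a^2}3\Bigr)^{1/4}\qquad\text{as }a\uparrow1 .
\]
The vanishing of $c_a$ agrees with Theorem~\ref{thm-general}. In the three-dimensional ball, $2-M_{n,2}$ is only of order $n^{-1/2}$, and the Gumbel law appears with three groups.

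\subsection{Constants and centring}

Our theorems centre at the quantile $e_n$ and determine $e_n$ only to first order. An explicit centring sequence would require the gap probability up to a factor $1+o(1)$, which we do not know even for the disc. We also have no closed form for $J_a$, and no analogue of Lemma~\ref{lem-transport} for $k\ge3$.

\subsection{Fewer groups}

For $2\le j<k$, Theorem~\ref{thm-general}(b) gives only the order of $D_{n,j}$. In view of the results and conjectures of \cite{aims} for the sphere, one expects $n^{2/(d+1)}D_{n,j}$ to converge in probability. Here a split requires a long chain of empty regions, so the method of this paper does not apply, and the fluctuations remain to be determined.

\begin{thebibliography}{99}

\bibitem{aims} Acitores Montero, \'A., Irlbeck, M., M\"uller, T., and Stehl\'ik, M. (2026), Thresholds for colouring the random Borsuk graph. arXiv:2603.05467.

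\bibitem{anr} Appel, M., Najim, C., and Russo, R. (2002), Limit laws for the diameter of a random point set. \emph{Adv. Appl. Probab.} 34, 1--10.

\bibitem{bo33} Borsuk, K. (1933), Drei S\"atze \"uber die $n$-dimensionale euklidische Sph\"are. \emph{Fund. Math.} 20, 177--190.

\bibitem{hd78} Hansen, P., and Delattre, M. (1978), Complete-link cluster analysis by graph coloring. \emph{J. Amer. Statist. Assoc.} 73, 397--403.

\bibitem{he26} Henze, N. (2026), A 4/7-limit law for the largest interpoint distance in a rotational ellipsoid. arXiv:2605.24627.

\bibitem{hj26} Henze, N., and Jammalamadaka, S.R. (2026), The limit law of the largest interpoint distance in a $d$-dimensional ellipsoid. arXiv:2606.29036.

\bibitem{jj15} Jammalamadaka, S.R., and Janson, S. (2015), Asymptotic distribution of the maximum interpoint distance in a sample of random vectors with a spherically symmetric distribution. \emph{Ann. Appl. Probab.} 25, 3571--3591.

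\bibitem{km20} Kahle, M., and Martinez-Figueroa, F. (2020), The chromatic number of random Borsuk graphs. \emph{Random Structures Algorithms} 56, 838--850.

\bibitem{lp} Last, G., and Penrose, M. (2018), \emph{Lectures on the Poisson Process}. Cambridge University Press.

\bibitem{ma} Matou\v{s}ek, J. (2003), \emph{Using the Borsuk--Ulam Theorem}. Springer.

\bibitem{mm07} Mayer, M., and Molchanov, I. (2007), Limit theorems for the diameter of a random sample in the unit ball. \emph{Extremes} 10, 129--150.

\bibitem{mi} Milnor, J. (1965), \emph{Topology from the Differentiable Viewpoint}. University Press of Virginia.

\bibitem{rw} Rockafellar, R.T., and Wets, R.J.-B. (1998), \emph{Variational Analysis}. Springer.

\bibitem{sc16} Schrempp, M. (2016), The limit distribution of the largest interpoint distance for distributions supported by a $d$-dimensional ellipsoid and generalizations. \emph{Adv. Appl. Probab.} 48, 1256--1270.

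\end{thebibliography}

\end{document}
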